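# Anytime Calibration Coresets: The Cost of Not Knowing the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Price-Preserving Calibration Coresets (PPCC) choose $N$ of $M$ calibration samples whose weighted squared moment discrepancy is at most its expectation under uniform sampling. The selection rule depends on $N$, and a truncated PPCC coreset can be far worse than a random one. We ask whether the prefixes of a single ordering can meet the same benchmark at many budgets. We prove that every pool has an ordering, computable in polynomial time, that meets it with no loss at all budgets $N\le M/5$. For some pools, no ordering does so up to $\lfloor M/2\rfloor+1$. When all budgets $N<M$ must be served, we show that the optimal worst-case loss factor is $2+O(1/M)$. Both constructions rest on a reachability property of locally optimal cuts. For the two-sided price-gap distortion, we prove that some ordering is within a factor $32$ of uniform sampling at all budgets $N\le M/2$. Whether the lossless range extends from $M/5$ to $M/2$ remains open.

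## 1 Introduction

Post-training quantization compares candidate configurations on a small calibration set. The PPCC paper (Anonymous, 2026) bounds the error in these comparisons in terms of a weighted moment discrepancy $J_2$ and an off-diagonal residual. For a pool of size $M$ and a budget $N\le M/2$, its algorithm returns a coreset satisfying

$$J_2(S_N)\le \mathbb E\,J_2(S_N^{\rm rand}), \tag{1}$$

where $S_N^{\rm rand}$ is a uniform $N$-subset of the pool. At a single budget, the constant $1$ cannot be improved: if the features form a regular simplex, all $N$-subsets have the same discrepancy.

There is room for improvement in the order of quantifiers. The PPCC algorithm needs $N$ in advance, because $N$ enters its finite-population correction. A user who truncates the coreset loses (1). It would be preferable to rank the pool once and take a prefix of any desired length. Classical rearrangement theorems do not settle this, since they bound the largest prefix sum, while the benchmark in (1) varies with the length of the prefix (see Appx. A). This leads to our question: *at how many budgets can one ordering satisfy (1), and how much must it lose when it has to serve all of them?*

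Our **first** contribution is a lossless construction (Thm. 4.1). Every pool has an ordering that satisfies (1) simultaneously for all $N\le M/5$, with no assumption on the dimension or the feature norms. The proof views the surplus over random sampling as a cut function with signed weights. One side of every maximum cut can be built one sample at a time without the surplus becoming negative (Lem. 3.1). The surplus gained in this way pays for a long greedy continuation.

Our **second** contribution determines the cost of serving every budget. A local search gives an ordering within a factor $2M/(M-2)$ of the benchmark for all $N<M$ (Thm. 4.2), and a factor $2(M-1)/M$ is necessary (Thm. 5.1). We also prove a constant-factor existence result, for $N\le M/2$, that applies directly to price gaps (Thm. 4.3).

Our **third** contribution is a set of obstructions (Sec. 5). The lossless range cannot extend past $M/2$. An ordering that starts from the sample closest to the pool mean, as PPCC does, can be forced to violate (1) by budget $2\sqrt M+3$. We do not determine where between $M/5$ and $M/2$ the lossless range ends.

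## 2 Anytime Calibration Coresets

We first define the cost of not knowing the budget (Sec. 2.1), and then express it through cuts (Sec. 2.2).

### 2.1 Problem Formulation

Index the pool by $[M]$, with $M\ge3$. PPCC represents sample $i$ by a vector $\phi_i\in\mathbb R^D$ whose coordinates are activation second moments multiplied by square roots of sensitivities. Write

$$y_i=\phi_i-\frac1M\sum_{j}\phi_j,\qquad h(S)=\sum_{i\in S}y_i,\qquad V=\frac1M\sum_i\|y_i\|^2 .$$

We assume $V>0$, since otherwise every coreset is exact. The discrepancy is $J_2(S)=\|h(S)\|^2/(2|S|^2)$. The variance formula for sampling without replacement gives

$$R_N\triangleq\mathbb E\|h(S_N^{\rm rand})\|^2=\frac{N(M-N)}{M-1}\,V. \tag{2}$$

For an ordering of the pool, let $S_N$ denote its first $N$ samples. For $1\le n<M$, the *anytime factor* is

$$\rho(M,n)\triangleq\sup_{\text{pools}}\ \min_{\text{orderings}}\ \max_{1\le N\le n}\ \frac{J_2(S_N)}{\mathbb E\,J_2(S_N^{\rm rand})}, \tag{3}$$

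where the supremum ranges over all dimensions. The ratio in (3) equals $\|h(S_N)\|^2/R_N$. The regular simplex shows that $\rho(M,n)\ge1$.

Any vectors with sum zero arise as centered PPCC features: take unit sensitivities and add a large constant to every coordinate. We therefore describe pools by their vectors $y_i$.

### 2.2 The Surplus as a Cut Function

Let $w_{ij}=w_{ji}$, for $i\ne j$, be real weights of either sign. Define

$$d_i=\sum_{j\ne i}w_{ij},\qquad d(S)=\sum_{i\in S}d_i,\qquad w(S)=\sum_{\{i,j\}\subseteq S}w_{ij}.$$

Their *cut function* is

$$f(S)=\sum_{i\in S,\ j\notin S}w_{ij}=d(S)-2w(S). \tag{4}$$

It satisfies $f(\varnothing)=0$ and $f(S)=f(S^c)$. We call $f$ *centered* if $d([M])=0$.

**Proposition 2.1** (Cut Representation). *For every pool and every $c>0$, the surplus*

$$f(S)=c\,|S|(M-|S|)-\|h(S)\|^2 \tag{5}$$

*is a cut function, with $w_{ij}=c+\langle y_i,y_j\rangle$ and $d_i=c(M-1)-\|y_i\|^2$. For $c=V/(M-1)$, it is centered and equals $R_{|S|}-\|h(S)\|^2$. Conversely, every centered cut function has this last form for some pool.*

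**Remark.** The proof is in Appx. B.1. Call a set *reachable* if it can be ordered so that $f\ge0$ on every prefix, including the set itself. One ordering satisfies (1) for all $N\le n$ exactly when the centered surplus has a reachable set of size $n$.

## 3 Reachability Analysis

We give a criterion for reaching a target set (Sec. 3.1), and a bound on how far one can continue from it (Sec. 3.2). Write $A+j$ for $A\cup\{j\}$. A *greedy step within $T$* replaces $A$ by $A+j$, where $j\in T\setminus A$ maximizes $f(A+j)$.

### 3.1 Reaching a Locally Optimal Cut

Define the margin of sample $i$ at $T$ by

$$m_i(T)\triangleq f(T)-f(T\triangle\{i\}).$$

Note that $m_i(T)=m_i(T^c)$.

**Lemma 3.1** (Reachability Criterion). *Let $f$ be a cut function and let $A\subseteq T$. Suppose that $A$ is reachable, $f(T)\ge0$, and*

$$d(T)+\sum_{i\in A}m_i(T)\ \ge\sum_{i\in T\setminus A}[-m_i(T)]_+ . \tag{6}$$

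*Then greedy steps within $T$ lead from $A$ to $T$ with $f\ge0$ throughout. In particular, $T$ is reachable.*

**Remark.** The proof is in Appx. B.2. At a maximum cut, the value and all margins are nonnegative. If $f$ is centered, then $d(T)+d(T^c)=0$, so one of the two sides satisfies (6) with $A=\varnothing$. That side may be very small, which is why a second lemma is needed.

### 3.2 Continuing Beyond the Cut

**Lemma 3.2** (Greedy Continuation). *Let $f$ be centered, $F\ge0$, and $1\le t_0\le N\le M/5$. Extend a set $S_{t_0}$ of size $t_0$ by greedy steps within $[M]$. If*

$$f(S_{t_0})\ge\Big(1-\frac5M\Big)F\qquad\text{and}\qquad f(S_t)+d(S_t)\le4F\quad(t_0\le t<N),$$

*then $f(S_N)\ge(1-5N/M)F\ge0$.*

**Remark.** The proof is in Appx. B.3. To interpret the second hypothesis, let $A'$ contain each element of $A$ independently with probability $1/2$. By (4),

$$\mathbb E f(A')=\tfrac12d(A)-\tfrac12w(A)=\tfrac14\big(f(A)+d(A)\big). \tag{7}$$

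The hypothesis therefore always holds for $F=\max f$.

## 4 Budget-Independent Selection

**Lossless Selection.** The two lemmas remove the dependence on the budget throughout the regime $N\ll M$ for which calibration coresets are intended.

**Theorem 4.1** (Simultaneous Moment-Matching Guarantee). *Every pool has an ordering such that*

$$J_2(S_N)\le\mathbb E\,J_2(S_N^{\rm rand})\qquad\text{for all }1\le N\le M/5.$$

*Thus $\rho(M,n)=1$ for $n\le M/5$. A deterministic algorithm finds such an ordering with a number of arithmetic operations polynomial in $M$ and $D$.*

**Remark.** For existence, reach one side of a maximum cut by Lem. 3.1 and continue by Lem. 3.2. Computing the ordering takes more work, because even a locally optimal cut is PLS-complete to find (Schäffer & Yannakakis, 1991). Appx. B.4 shows that an approximate local optimum of a perturbed objective already yields the exact inequality. The resulting polynomial has high degree.

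By Prop. 2.1, the theorem applies to every centered cut function. For example, every graph on $M$ vertices has an ordering whose first $\lfloor M/5\rfloor$ cuts all have edge density at most that of the graph.

**Selection for Every Budget.** To order the whole pool, we raise $c$ in (5) until both sides of a locally optimal cut are reachable. We then list one side forward and the other backward.

**Algorithm 1** Two-Sided Ordering

1. Define $f$ by (5) with $c=\dfrac{2MV}{(M-1)(M-2)}$, and set $T\leftarrow\varnothing$.
2. While some $i$ has $f(T\triangle\{i\})>f(T)+c/3$, set $T\leftarrow T\triangle\{i\}$.
3. Order $T$ by greedy steps within $T$, starting from $\varnothing$. Order $T^c$ in the same way.
4. Return the ordering of $T$ followed by the reversed ordering of $T^c$.

**Theorem 4.2** (All-Budget Guarantee). *For every pool with $M\ge3$, Alg. 1 uses $O(M^2D+M^3)$ operations and returns an ordering with*

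$$J_2(S_N)\le\frac{2M}{M-2}\,\mathbb E\,J_2(S_N^{\rm rand})\qquad\text{for all }1\le N<M.$$

**Remark.** The proof is in Appx. B.5. For comparison, the standard averaging analysis of plain greedy selection gives the factor $1+\frac{N-1}{2(M-N)}$ (Appx. A). That bound is close to $1$ for small budgets, but exceeds $1$ for every $N\ge2$ and reaches $M/2$ at $N=M-1$.

**Selection for Price Gaps.** A constant factor is also possible without the surrogate $J_2$. Let $\mathcal F$ be any finite configuration family, with arbitrary real per-sample prices $p_i(\alpha)$. Let $\Delta_S(\alpha,\beta)$ be the average of $p_i(\alpha)-p_i(\beta)$ over $i\in S$. The two-sided distortion

$$\overline E(S)\triangleq\max_{\alpha,\beta\in\mathcal F}\big|\Delta_{[M]}(\alpha,\beta)-\Delta_S(\alpha,\beta)\big|$$

is an upper bound on the one-sided compression error of PPCC, including its off-diagonal part.

**Theorem 4.3** (Simultaneous Price-Gap Guarantee). *For every pool and every finite family of fixed prices, there exists an ordering with*

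$$\overline E(S_N)\le32\,\mathbb E\,\overline E(S_N^{\rm rand})\qquad\text{for all }1\le N\le M/2.$$

**Remark.** The proof in Appx. B.6 works for any seminorm. We make no claim that the constant $32$ is sharp.

## 5 Lower Bounds

We first bound what any ordering can achieve (Sec. 5.1), and then show that the PPCC algorithm does not give the guarantees above (Sec. 5.2).

### 5.1 Limits for Every Ordering

**Theorem 5.1** (Cost of an Unknown Budget). *Let $M\ge3$ and $1\le n<M$.*

*(a) If $n>M/2$, then $\rho(M,n)>1$.*

*(b) $\rho(M,n)\ge\frac{2n}{M}\big(1-\frac1M\big)$, already for pools in dimension two.*

*(c) $\rho(M,M-1)\ge2\big(1-\frac1M\big)$, already for pools in dimension one.*

**Remark.** The proof is in Appx. B.7. Together with Thm. 4.2, this gives

$$\frac{2(M-1)}{M}\le\rho(M,M-1)\le\frac{2M}{M-2}.$$

Part (b) shows that the loss stays bounded away from $1$ for large $M$ once the horizon is a fixed fraction of the pool above one half.

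### 5.2 Limits of the PPCC Ordering

**Proposition 5.2** (Initialization and Truncation).

*(a) For every $M\ge16$, some pool has a unique sample closest to its mean, and every ordering that starts with this sample violates (1) at some $N\le2\sqrt M+3$.*

*(b) For every even $M\ge6$, there is a pool in dimension three on which the first two samples chosen by PPCC with budget $M/2$ satisfy*

$$J_2(S_2)\ge\tfrac14(\sqrt M-1)^2\,\mathbb E\,J_2(S_2^{\rm rand}).$$

**Remark.** The proof is in Appx. B.8. Part (a) applies to PPCC at every budget and to plain greedy selection, since both start from the closest sample. No change to their later steps could establish Thm. 4.1.

## 6 Conclusion

The random-sampling guarantee of PPCC does not require knowledge of the budget as long as the budget is at most a fifth of the pool. Serving every budget with one ordering costs a worst-case factor of $2+O(1/M)$. We conjecture that $\rho(M,n)=1$ for all $n\le M/2$, which would match Thm. 5.1(a) exactly. We have not proved this.

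## References

Anonymous. PPCC: Price-preserving calibration coresets for post-training quantization. Under review at ICLR 2027, 2026.

Yutian Chen, Max Welling, and Alexander J. Smola. Super-samples from kernel herding. In *Proc. UAI*, 2010.

Sergei Chobanyan. Convergence a.s. of rearranged random series in Banach space and associated inequalities. In *Probability in Banach Spaces 9*. Birkhäuser, 1994.

Vladimir Drobot. Rearrangements of series of functions. *Trans. Amer. Math. Soc.*, 142, 1969.

Raaz Dwivedi and Lester Mackey. Kernel thinning, 2021. arXiv:2105.05842.

Adriano M. Garsia. Existence of almost everywhere convergent rearrangements for Fourier series of $L_2$ functions. *Ann. of Math.*, 79, 1964.

Lov K. Grover. Local search and the local structure of NP-complete problems. *Oper. Res. Lett.*, 12, 1992.

Steve Hanneke, Shay Moran, Alexander Shlimovich, and Amir Yehudayoff. Data selection for ERMs, 2025. arXiv:2504.14572.

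OpenAI. The Euclidean Steinitz–Bergström theorem, 2026. Preprint, github.com/openai/math.

James B. Orlin, Abraham P. Punnen, and Andreas S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Comput.*, 33, 2004.

Sylvestre-Alvise Rebuffi, Alexander Kolesnikov, Georg Sperl, and Christoph H. Lampert. iCaRL: Incremental classifier and representation learning. In *Proc. CVPR*, 2017.

Alejandro A. Schäffer and Mihalis Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20, 1991.

Max Welling. Herding dynamical weights to learn. In *Proc. ICML*, 2009.

## A Related Work

**Mean-Matching Coresets.** Herding (Welling, 2009; Chen et al., 2010) builds a sequence whose running mean approaches a target, with repetitions allowed. Rebuffi et al. (2017) use such a sequence as a priority list that can be truncated. Kernel thinning (Dwivedi & Mackey, 2021) improves on sampling under conditions on the kernel, and Hanneke et al. (2025) study worst-case selection for mean estimation at a given budget. The closest result to ours is the single-budget guarantee (1) of Anonymous (2026, Thm. 4.2).

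The natural budget-independent baseline adds the unused sample that minimizes $\|h(S_t)+y_j\|$. With $u_t=\|h(S_t)\|^2$, averaging over $j$ gives

$$u_{t+1}\le\Big(1-\frac2{M-t}\Big)u_t+\frac{MV}{M-t}.$$

Induction yields $u_N\le\big(1+\frac{N-1}{2(M-N)}\big)R_N$, the bound quoted in Sec. 4.

**Rearrangement of Vector Sums.** Drobot (1969) orders zero-sum Hilbert space vectors so that all squared prefix norms are controlled by $\sum_i\|y_i\|^2$. Garsia (1964) and Chobanyan (1994) prove maximal inequalities for rearranged sums, and our proof of Thm. 4.3 applies their random-permutation approach block by block. The Euclidean Steinitz theorem of OpenAI (2026) gives an ordering with all prefix norms $O(\sqrt D\max_i\|y_i\|)$. This is stronger than our bounds when the norms are comparable and $D\ll\min\{N,M-N\}$. These theorems do not give a dimension-free comparison with $R_N$ at each budget. We know of no earlier lossless comparison on a linear range of budgets, or sharp comparison on the full range.

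**Local Search.** Neighborhood-average identities for cut functions go back at least to Grover (1992), who used them to compare local optima with the mean. Identity (8) below is a directed version, restricted to the sets between $B$ and $T$. Accepting only improvements above a threshold is a standard way to make local search polynomial (Orlin et al., 2004).

## B Proofs

### B.1 Proof of Prop. 2.1

Since $h(S)=-h(S^c)$, we have $-\|h(S)\|^2=\sum_{i\in S,j\notin S}\langle y_i,y_j\rangle$. This gives the weights, and $d_i=f(\{i\})$ gives the degrees. Their sum $cM(M-1)-MV$ vanishes at $c=V/(M-1)$, and (2) gives the stated form.

Conversely, given centered weights, define $L_{ii}=d_i$ and $L_{ij}=-w_{ij}$. The matrix

$$G=c(MI-\mathbf 1\mathbf 1^\top)-L$$

satisfies $G\mathbf 1=0$ and is positive semidefinite for large $c$. It is therefore the Gram matrix of vectors with sum zero. These vectors satisfy $c+\langle y_i,y_j\rangle=w_{ij}$ and $MV=\operatorname{Tr}G=cM(M-1)$. ∎

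### B.2 Proof of Lem. 3.1

Let $B\subsetneq T$ and $k=|T\setminus B|$. Let $x$ be the total weight between $B$ and $T\setminus B$. By (4),

$$\sum_{j\in T\setminus B}\big(f(B+j)-f(B)\big)=d(T)-d(B)-2x,$$

$$\sum_{i\in B}m_i(T)=d(B)-4w(B)-2x.$$

The first expression minus the second is $d(T)-2f(B)$. Hence

$$\sum_{j\in T\setminus B}f(B+j)=(k-2)f(B)+d(T)+\sum_{i\in B}m_i(T). \tag{8}$$

Now suppose $A\subseteq B$ and $f(B)\ge0$. By (6), the last two terms of (8) have a nonnegative sum. If $k\ge2$, the right side of (8) is nonnegative, so a greedy step keeps $f\ge0$. If $k=1$, the step leads to $T$, where $f\ge0$ by assumption. ∎

When $f$ is centered, take $T=[M]$ in (8). Since $m_i([M])=-d_i$, we obtain

$$\sum_{j\notin B}f(B+j)=(M-|B|-2)f(B)-d(B). \tag{9}$$

### B.3 Proof of Lem. 3.2

Write $f_t=f(S_t)$. By (9) and the hypothesis,

$$(M-t)f_{t+1}\ge(M-t-2)f_t-d(S_t)\ge(M-t-1)f_t-4F.$$

Adding $4F(M-t)$ to both sides shows that $(f_t+4F)/(M-t)$ is nondecreasing. Since $t_0\ge1$,

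$$\frac{f_N+4F}{M-N}\ge\frac{f_{t_0}+4F}{M-t_0}\ge\frac{5F(1-1/M)}{M-1}=\frac{5F}M.$$

Rearranging proves the claim. ∎

### B.4 Proof of Thm. 4.1

Assume $M\ge5$, put $n=\lfloor M/5\rfloor$, and let $f$ be the centered surplus. It suffices to find a reachable set of size at least $n$, together with its ordering.

If all $d_i$ vanish, Lem. 3.1 applies with $A=\varnothing$ and $T=[M]$. Otherwise, rescale $f$ so that $\max_id_i=d_\ell=1$. Then

$$d(S)\le M\quad\text{for all }S,\qquad |d_i|\le M\quad\text{for all }i.$$

Steps 1 and 2 give an algorithm whose running time is polynomial in $M$ and $\max f$. Steps 3 and 4 remove the dependence on $\max f$.

**Step 1: An approximate local optimum has a reachable side.** Set

$$\lambda=\frac1{2M},\qquad\delta=\frac1{10M^2},\qquad\Psi(S)=f(S)+\lambda\min\{|d(S)|,1\}.$$

Because $f$ is centered, $\Psi(S)=\Psi(S^c)$. Start at $\{\ell\}$, where $\Psi=1+\lambda$. Flip single elements as long as a flip increases $\Psi$ by more than $\delta$. At the resulting set $T$, we have $f(T)\ge\Psi(T)-\lambda\ge1$. With $a=\min\{|d(T)|,1\}$, every $i$ satisfies

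$$m_i(T)\ge\lambda\big(\min\{|d(T\triangle\{i\})|,1\}-a\big)-\delta\ge-\lambda a-\delta. \tag{10}$$

Suppose first that $a\ge2M\delta$. Replace $T$ by its complement if necessary so that $d(T)\ge0$. Then

$$\sum_{i\in T}[-m_i(T)]_+\le\frac a2+M\delta\le a\le d(T),$$

so Lem. 3.1 applies with $A=\varnothing$.

Suppose instead that $a<2M\delta$. Then $a<1$, so $|d(T)|=a$. Choose the side $T$ that contains $\ell$. Removing $\ell$ leaves a set with $|d|\ge1-a$, so (10) gives $m_\ell(T)\ge\lambda(1-2a)-\delta$. Therefore

$$\begin{aligned}
d(T)+m_\ell(T)-\sum_{i\in T\setminus\{\ell\}}[-m_i(T)]_+
&\ge\lambda-a\big(1+(M+1)\lambda\big)-M\delta\\
&\ge\lambda-2a-M\delta\\
&\ge\lambda-5M\delta=0.
\end{aligned}$$

Since $f(\{\ell\})=1$, Lem. 3.1 applies with $A=\{\ell\}$.

In both cases we obtain a nonempty reachable set $T$ and its ordering.

**Step 2: Continue or improve.** If $|T|\ge n$, stop. Otherwise put $F=(1+5/M)f(T)$, so that $f(T)\ge(1-5/M)F$. Extend $T$ greedily to size $n$, testing before each step whether the current set $A$ satisfies $f(A)+d(A)\le4F$.

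If every test passes, Lem. 3.2 shows that $f\ge0$ at every step, and we stop. If a test fails, derandomize (7) by fixing one membership decision at a time without decreasing the conditional expectation. This gives $A'\subseteq A$ with

$$\Psi(A')\ge f(A')>F\ge f(T)+\frac5M>\Psi(T)+\delta.$$

Resume the local search of Step 1 from $A'$.

Each flip and each restart increases $\Psi$ by more than $\delta$. There are therefore $O(M^2\max f)$ of them, and each takes polynomially many operations.

**Step 3: A reachable set with $f\ge M$ suffices.** Extend such a set greedily if its size is below $n$. By (9) and $d(S_t)\le M$,

$$f(S_{t+1})+\frac M2\ge\Big(1-\frac2{M-t}\Big)\Big(f(S_t)+\frac M2\Big).$$

There are at most $M/5$ steps, and each factor is at least $1-5/(2M)$. Every partial product is thus at least $1/2$. Hence $f(S_t)+M/2\ge3M/4$ throughout, and $f$ stays positive.

**Step 4: Removing large weights.** Let $W$ be the set of endpoints of pairs with $|w_{ij}|>M^2$, and let $k=|W|$. For $i\in W$, put

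$$r_i=\sum_{j\in W\setminus\{i\}}w_{ij}=d_i-\sum_{j\notin W}w_{ij},\qquad\text{so that}\qquad|r_i|\le2M^3.$$

If $k\le2$, all weights are already $O(M^3)$, and Steps 1 and 2 run in polynomial time. If $k\ge3$, replace the weights inside $W$ by

$$w'_{ij}=\frac{r_i+r_j}{k-2}-\frac{\sum_{u\in W}r_u}{(k-1)(k-2)},$$

and keep all other weights. The row sums inside $W$ remain $r_i$, so the degrees are unchanged. The new cut function $f'$ is centered and has $\max f'=O(M^5)$. By (4), it agrees with $f$ on every set containing at most one element of $W$.

Apply Steps 1 and 2 to $f'$. If the first $n$ elements of the resulting ordering avoid $W$, they also work for $f$.

Otherwise, let $i$ be the first element of $W$ in the ordering, and let $A$ be the preceding prefix. Both $A$ and $A+i$ are reachable for $f$. Choose $j$ with $|w_{ij}|>M^2$. Then $j\in W$, so $j\notin A+i$.

We claim that $f\ge M$ on $A$, on $A+i$, or on a one-element extension of one of them. Suppose not. For $B\in\{A,A+i\}$, the sum in (9) is at least $-M$ and each of its terms is less than $M$. Hence $-M^2\le f(B+j)<M$, while $0\le f(B)<M$. It follows that

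$$2|w_{ij}|=\big|f(A+i+j)-f(A+j)-f(A+i)+f(A)\big|\le M^2+2M\le2M^2,$$

a contradiction. Inspecting these $O(M)$ sets therefore yields a reachable set with $f\ge M$, and Step 3 completes the construction. ∎

### B.5 Proof of Thm. 4.2

The surplus starts at $0$ and never exceeds $cM^2/4$, so Alg. 1 makes at most $3M^2/4$ flips. Once the Gram matrix has been computed, each flip or greedy step takes $O(M)$ operations. This proves the running time.

Let $T$ now denote either side of the final cut, with $t=|T|$ and $r=M-2t$. We have $f(T)\ge0$ and $m_i(T)\ge-c/3$ for all $i$. By Lem. 3.1, $T$ is reachable provided that $d(T)\ge tc/3$. Using $MV=c(M-1)(M-2)/2$,

$$d(T)=c(M-1)t-\sum_{i\in T}\|y_i\|^2=\frac c2(M-1)(2-r)+\sum_{j\notin T}\|y_j\|^2. \tag{11}$$

If $r\le0$, this is at least $c(M-1)\ge tc/3$.

If $r\ge1$, use the stopping rule. For each $j\notin T$,

$$c(r-1)-2\langle h(T),y_j\rangle-\|y_j\|^2=f(T+j)-f(T)\le\frac c3.$$

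Sum over $j\notin T$, using $\sum_{j\notin T}y_j=-h(T)$ and $M-t=(M+r)/2$:

$$\sum_{j\notin T}\|y_j\|^2\ge\frac c2(M+r)(r-1)+2\|h(T)\|^2-\frac{(M-t)c}3.$$

Substituting into (11) gives

$$d(T)\ge\frac c2(M-2+r^2)-\frac{(M-t)c}3\ge\frac{c(M-1)}2-\frac{(M-t)c}3\ge\frac{tc}3,$$

where the last step uses $M\ge3$.

Thus the greedy orderings of both sides keep $f\ge0$. Every prefix of the returned ordering is either a prefix of the first side or the complement of a prefix of the second. Since $f(S)=f(S^c)$, we conclude that

$$\|h(S_N)\|^2\le cN(M-N)=\frac{2M}{M-2}R_N.\qquad∎$$

### B.6 Proof of Thm. 4.3

In this proof, let $y_i\in\mathbb R^{\mathcal F}$ be the price vector of sample $i$ minus its pool average, and define $h$ accordingly. For the seminorm $q(v)=\max_\alpha v_\alpha-\min_\alpha v_\alpha$, we have $\overline E(S)=q(h(S))/|S|$.

For a nonempty $U\subseteq[M]$, put $z_i=y_i-h(U)/|U|$. Let $Z_k$ be the sum of the first $k$ of these vectors in a uniform ordering of $U$. Write $e_U(k)=\mathbb E\,q(Z_k)$ and $e=e_{[M]}$. The process $Z_k/(|U|-k)$ is a martingale, and $Z_k/k$ is a reverse martingale. By Jensen's inequality,

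$$\frac{e_U(k)}{|U|-k}\ \text{ is nondecreasing in }k,\qquad\frac{e_U(k)}k\ \text{ is nonincreasing in }k. \tag{12}$$

**Comparing a subpool with the pool.** Fix $1\le b\le|U|$. Let $S$ be a uniform $b$-subset of $[M]$, and let $K=|S\cap U|$. Obtain $S'$ by replacing $S\cap U$ with a fresh uniform $K$-subset of $U$. Then $S'$ is also uniform, and

$$\mathbb E\big[h(S)-h(S')\mid S\big]=\sum_{i\in S\cap U}z_i.$$

Hence $\mathbb E\,e_U(K)\le2e(b)$. By (12), $e_U(K)\ge(K/b)\,e_U(b)$. Since $\mathbb EK=b|U|/M$,

$$e_U(b)\le\frac{2M}{|U|}\,e(b). \tag{13}$$

**Choosing one block.** Suppose also that $|U|-b\ge M/2$. The process $X_k=q(Z_k)/(|U|-k)$ is a submartingale. Some ordering satisfies $X_k\le\mathbb EX_b$ for all $k\le b$. Otherwise, stopping at the first violation would give a stopping time $\tau\le b$ with $\mathbb EX_\tau>\mathbb EX_b$. For that ordering, (13) gives

$$q(Z_k)\le\frac{|U|\,e_U(b)}{|U|-b}\le4e(b)\qquad(k\le b). \tag{14}$$

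**Concatenating blocks.** Let $n=\lfloor M/2\rfloor$ and $g(k)=Me(k)/(M-k)$. On $\{1,\dots,n\}$, the function $g$ is nondecreasing and satisfies $e\le g\le2e$. If $g(1)=0$, all distortions vanish. Otherwise, for $j\ge0$, let $b_j$ be the largest $b\le n$ with $g(b)\le2^jg(1)$.

Choose successive blocks of lengths $b_0,b_1,\dots$ by (14), shortening the last block so that the total length is $n$. For each block, $U$ is the complement of the current prefix $S$. After $k$ samples of that block, the prefix sum is

$$\Big(1-\frac k{|U|}\Big)h(S)+Z_k.$$

Thus block $j$ raises $q$ by at most $4\cdot2^jg(1)$, and $q(h(S_N))\le8\cdot2^jg(1)$ whenever position $N$ lies in block $j$.

For such $N$, we have $g(N)\ge2^{j-1}g(1)$. This follows from monotonicity when $j=0$, and from $N>b_{j-1}$ when $j\ge1$. Therefore $q(h(S_N))\le16g(N)\le32e(N)$. Dividing by $N$ proves the theorem. ∎

### B.7 Proof of Thm. 5.1

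**(a)** Let $y_1=0$, and let $y_2,\dots,y_M$ be unit vectors with pairwise inner products $-1/(M-2)$. Then $R_N=N(M-N)/M$. An ordering that does not start with sample $1$ has ratio $M/(M-1)>1$ at $N=1$. An ordering that does start with it has

$$\|h(S_n)\|^2=\frac{(n-1)(M-n)}{M-2},\qquad\frac{\|h(S_n)\|^2}{R_n}=\frac{M(n-1)}{n(M-2)}.$$

This ratio exceeds $1$ when $n>M/2$.

**(b)** For $x\in[0,1]$, choose $a,b$ with $2a^2M/(M-2)=x$ and $2b^2=1-x$. Set

$$y_1=(a,b),\qquad y_2=(a,-b),\qquad y_j=\Big(-\frac{2a}{M-2},\,0\Big)\quad(j\ge3).$$

These vectors sum to zero and have $MV=1$, so $R_N\le M/(4(M-1))$ for all $N$.

If $S_n$ meets $\{1,2\}$, some prefix of length at most $n$ contains exactly one of these two samples. Its squared norm is at least $b^2$, so its ratio is at least

$$2(1-x)\Big(1-\frac1M\Big). \tag{15}$$

If $S_n$ avoids $\{1,2\}$, its squared norm is $4n^2a^2/(M-2)^2$, and its ratio is

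$$\frac{2xn(M-1)}{(M-2)(M-n)}\ge\frac{2xn}{M-n}.$$

Taking $x=1-n/M$ proves (b).

**(c)** Take $x=0$ in the same construction, so that the pool lies on a line. Every set of size $M-1$ meets $\{1,2\}$, and (15) applies. ∎

### B.8 Proof of Prop. 5.2

**(a)** By Prop. 2.1, it suffices to specify centered weights. Use three special samples $o,a,b$ and $s=M-3$ ordinary samples. For distinct ordinary $j,j'$, set

$$w_{oj}=1,\qquad w_{jj'}=\frac1{s-1},\qquad w_{aj}=w_{bj}=0,$$

$$w_{oa}=w_{ob}=-\frac{s-4}2,\qquad w_{ab}=-\frac{s+8}2.$$

Then $d_o=4$, $d_j=2$, and $d_a=d_b=-(s+2)$. The degrees sum to zero. Since $\|y_i\|^2=V-d_i$, sample $o$ is the unique closest sample to the mean.

A set consisting of $o$ and $k$ ordinary samples has surplus

$$4-\frac{k(k-1)}{s-1}\le4.$$

Adding $a$ or $b$ to such a set changes the surplus by $d_a-2w_{oa}=-6$, making it negative. An ordering that starts at $o$ must therefore use only ordinary samples for as long as it satisfies (1). But for $k=\lceil2\sqrt M\rceil+1$, we have $k(k-1)>4M>4(s-1)$. A violation thus occurs by budget $k+1\le2\sqrt M+3<M$.

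**(b)** Let $u\in\mathbb R^3$ be a unit vector, and let $z_3,\dots,z_M$ be equally spaced unit vectors in $u^\perp$. Set

$$y_1=u,\qquad y_2=-\sqrt M\,u,\qquad y_j=\frac{\sqrt M-1}{M-2}\,u+z_j\quad(j\ge3).$$

These vectors sum to zero, and $V\le2$, so $R_2\le4$.

PPCC first selects the unique shortest vector $y_1$. With budget $N=M/2$, its second choice minimizes

$$2\langle y_1,y_j\rangle+\lambda_1\|y_j\|^2,\qquad\lambda_1=\frac{M-2N+1}{M-N-1}=\frac2{M-2}$$

(Anonymous, 2026, Eq. 22). This score is positive for $j\ge3$. For $j=2$, it equals $-2\sqrt M+2M/(M-2)<0$. Hence $S_2=\{1,2\}$ and $\|h(S_2)\|^2=(\sqrt M-1)^2$. ∎
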